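# Sharp Overshoot Bounds for Higher-Order Hypergraph Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-Order Hypergraph Learning (HOHL) regularizes with a sum of powers of the Laplacians of several skeleton graphs. Weihs, Bertozzi and Thorpe showed that it is Laplace learning on one graph, whose weights may be negative. We determine how much of the maximum principle survives these weights. Suppose that there are $n$ vertices, the labels lie in $[0,1]$, and the highest power is $p$. For $p=1$, all predictions lie in $[0,1]$. For every $p>1$, the largest semi-supervised prediction over unweighted hypergraphs has exact order $n^{3p/2}$. In supervised learning with two or more levels, the exact order is $\sqrt n$, the largest possible for any positive semi-definite regularizer. This is caused by mixing levels. For one power of one weighted graph Laplacian, the exact order is $1$ if $p<2$, $\sqrt{\log n}$ if $p=2$, and $n^{(1-\sin(\pi/p))/2}$ if $p>2$.

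**Keywords:** hypergraph learning, maximum principle, higher-order regularization, signed graphs, Lebesgue constants, resolvent estimates

**Subject classification:** 05C50, 05C65, 35B50, 41A05, 47D07

## 1 Introduction

Laplace learning [20] extends labels over a graph by minimizing the Dirichlet energy. Each prediction is an average of the labels, whatever the graph. This maximum principle allows predictions to be read as probabilities. It also ensures that changing every label by at most $\delta$ changes every prediction by at most $\delta$.

HOHL [15, 16] splits a hypergraph into skeleton graphs according to hyperedge size, and regularizes with a different power of each skeleton Laplacian. In [16, Section 3.4.3], the resulting matrix is identified with the Laplacian of a possibly signed graph. On that basis, HOHL is proposed as a replacement for Laplace learning in existing pipelines, including on hypergraphs without geometry.

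We ask what the signs cost: *how far can HOHL predictions leave the range of the labels?* One might expect little overshoot when all powers are close to one. One might also expect a sum of regularizers to be stable when each summand is. Both expectations are false, and we find the exact order of the overshoot for every real power $p>1$.

### 1.1 Contributions

1. **Semi-Supervised Learning.** The worst prediction has order $n^{3p/2}$ for every $p>1$. The exponent therefore jumps from $0$ to $3/2$ at $p=1$ (Theorem 3.1).

2. **Supervised Learning with Several Levels.** For any fixed positive coefficients and every $p>1$, the worst prediction has order $\sqrt n$ (Theorem 3.2).

3. **Supervised Learning with One Level.** We determine the exact order for every power. It is always polynomially smaller than $\sqrt n$, and it is bounded precisely when $p<2$ (Theorem 3.3).

4. **The Signed Graphs Generated by HOHL.** After auxiliary vertices are eliminated, HOHL energies are dense among all positive semi-definite signed Laplacians (Proposition 3.4).

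### 1.2 Related works

Powers of graph Laplacians were proposed for learning in [19] and analyzed on random geometric graphs in [7, 8]. Multiscale sums appear in [13], and their continuum limits and mean-square rates are studied in [15, 16]. These works do not address uniform bounds on arbitrary hypergraphs.

It is well known that higher-order operators need not preserve positivity; see [1] for fractional Laplacians. Substitutes for the maximum principle exist on smooth domains [2], and solutions remain bounded on arbitrary domains of low dimension [12]. For interpolation, Lebesgue constants are bounded for quasi-uniform centers on manifolds [9], and graph splines decay under assumptions on the graph and the sample [14]. The overshoot forced by spectral reproduction on spheres is quantified in [18]. We know of no earlier sharp worst-case bounds for Laplacian powers or their sums on graphs.

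The closest work to Theorem 3.3 concerns the optimal sector of analyticity of symmetric Markov semigroups on $L^r$ [3, 11], and the corresponding functional calculus [5]. That theory gives our upper bounds for $p\le2$, and gives the bound for $p>2$ up to a factor $n^{o(1)}$. We remove this factor through a weak-type endpoint estimate, and prove matching lower bounds. Our test functions are of the kind used in [6], and our extremal path is a discrete relative of the horns in [10].

For Theorems 3.1 and 3.2, we use labeled vertices as the fulcra of levers. We control the resulting interpolant by the standard duality argument behind power-function estimates [17]. Building quadratic energies from mechanisms is an idea from elasticity, and Proposition 3.4 is an analogue of the closure theorem in [4].

## 2 Background

### 2.1 Powers of graph Laplacians

For a graph with nonnegative symmetric weights, let $L=D-W$ be the unnormalized Laplacian. Inner products and norms use counting measure, with $\|\cdot\|=\|\cdot\|_2$. We write $\bar v(X)$ for the mean of $v$ over a vertex set $X$, and set
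$$[v]_s^2=\langle v,L^sv\rangle\quad(s>0),\qquad [v]_0=\|v\|.$$
Negative powers act on $(\ker L)^\perp$. For $1\le p\le2$, Hölder's inequality in an eigenbasis gives
$$[v]_p\le[v]_1^{2-p}[v]_2^{p-1},\qquad |\langle Lf,v\rangle|\le[f]_{2-p}[v]_p\le\|f\|^{p-1}[f]_1^{2-p}[v]_p. \tag{1}$$

On an unweighted graph with at most $n$ vertices, the nonzero eigenvalues of $L$ lie in $[n^{-2},n]$. The upper bound follows by comparison with the complete graph. The lower bound follows from Cauchy–Schwarz along a path, which gives $|v(x)-v(x')|^2\le n[v]_1^2$ within a component.

### 2.2 Uniform bounds for matrix functions

For a matrix, $\|A\|_\infty$ is its largest absolute row sum. If $A=A^\top$, this is also its operator norm on $\ell^1$. The following fact is standard.

**Lemma 2.1.** *Let $\pi/2<\vartheta<\pi$, and let $g$ be holomorphic near $\Sigma=\{z\ne0:|\arg z|\le\vartheta\}$. Suppose that, in $\Sigma$, $g(z)=g(0)+O(|z|)$ at zero and $g(z)=O(1/|z|)$ at infinity. Then $\|g(L)\|_\infty\le C_g$ for every weighted graph.*

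*Proof.* The matrices $e^{-tL}$ are stochastic. Taking a Laplace transform gives $\|(z-L)^{-1}\|_\infty\le1/|\operatorname{Re}z|$ for $\operatorname{Re}z<0$. The function $\tilde g(z)=g(z)-g(0)/(1+z)$ is $O(\min\{|z|,1/|z|\})$. Hence the integral in Cauchy's formula
$$g(L)=g(0)(I+L)^{-1}+\frac1{2\pi\mathrm i}\int_{\partial\Sigma}\tilde g(z)(z-L)^{-1}\,dz$$
is bounded independently of $L$. ∎

## 3 Main results

### 3.1 Hypergraphs and HOHL

Let $G=(V,E)$ be a hypergraph. Following [16], its $k$-th skeleton $G^{(k)}$ is the unweighted graph joining two vertices whenever they share a hyperedge of size $k+1$. With $L^{(k)}$ its Laplacian, the HOHL matrix is
$$\mathcal L=\sum_{k=1}^q\lambda_k\big(L^{(k)}\big)^{p_k}.$$

**Semi-supervised problem.** Given a nonempty $S\subset V$ and labels $y:S\to\mathbb R$, minimize $\langle u,\mathcal Lu\rangle$ subject to $u|_S=y$.

**Fully supervised problem.** Given $y:V\to\mathbb R$, minimize
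$$\mathcal R(u)=\|u-y\|^2+\tau\langle u,\mathcal Lu\rangle.$$
Up to normalization, this is the supervised objective of [16] with skeleton Laplacians. Its minimizer is $(I+\tau\mathcal L)^{-1}y$.

### 3.2 Assumptions

- **H.1** The hypergraph is connected, has at most $n$ vertices, and has hyperedges of sizes between $2$ and $q+1$.
- **L.1** The labels lie in $[0,1]$.
- **P.1** The parameters $q\ge1$, $1\le p_1\le\dots\le p_q=:p$, $\lambda_k>0$ and $\tau>0$ do not depend on $n$.

Both problems then have unique minimizers. Let $\mathcal M_n^{\rm semi}$ and $\mathcal M_n^{\rm full}$ be the respective suprema of $\|u\|_\infty$ over all instances satisfying H.1 and L.1. If $p=1$, then $\mathcal L$ is an ordinary weighted Laplacian and both suprema equal one.

The constants in $\lesssim$ and $\asymp$ depend only on the parameters in P.1, and $n$ is taken sufficiently large.

### 3.3 Main results

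#### 3.3.1 Semi-supervised problem

**Theorem 3.1 (Overshoot of label propagation).** *Assume P.1 with $p>1$. Then*
$$\mathcal M_n^{\rm semi}\asymp n^{3p/2}.$$
*The lower bound holds with labels in $\{0,1\}$.*

The default powers $p_k=k$ thus give $n^3$ for $q=2$ and $n^{9/2}$ for $q=3$. The case $q=1$ covers higher-order learning on ordinary graphs.

The upper bound uses only energy comparisons. At $p=1$, the same argument gives $n^{3/2}$, which the maximum principle improves to $1$. The theorem says that no improvement in order remains at any higher power.

#### 3.3.2 Fully supervised problem

Every positive semi-definite regularizer satisfies $\|u\|_\infty\le\|u\|\le\|y\|\le\sqrt n$. HOHL attains this order.

**Theorem 3.2 (Several levels).** *Assume P.1 with $q\ge2$ and $p>1$. Then*
$$\mathcal M_n^{\rm full}\asymp\sqrt n.$$
*The lower bound holds with labels in $\{0,1\}$. If $p_1=1$, it also holds with nested skeletons $G^{(1)}\supset\dots\supset G^{(q)}$.*

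For comparison, let $\mathcal M_n^{\rm one}$ be the supremum of $\|(I+\tau L^p)^{-1}y\|_\infty$ over all *weighted* graphs with at most $n$ vertices, all $\tau>0$, and all labels satisfying L.1.

**Theorem 3.3 (One level).** *With constants depending only on $p$,*
$$\mathcal M_n^{\rm one}\asymp\begin{cases}1,&1<p<2,\\ \sqrt{\log n},&p=2,\\ n^{(1-\sin(\pi/p))/2},&p>2.\end{cases}$$

For example, used separately, the first three summands of the default energy give predictions of size at most $1$, $O(\sqrt{\log n})$ and $O(n^{0.067})$. The sum of the first two already gives predictions of order $\sqrt n$.

| Highest power | Semi-supervised | Supervised, $q\ge2$ | Supervised, one weighted graph |
|---|---|---|---|
| $p=1$ | $1$ | $1$ | $1$ |
| $1<p<2$ | $n^{3p/2}$ | $\sqrt n$ | $1$ |
| $p=2$ | $n^3$ | $\sqrt n$ | $\sqrt{\log n}$ |
| $p>2$ | $n^{3p/2}$ | $\sqrt n$ | $n^{(1-\sin(\pi/p))/2}$ |

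*Table 1: Exact order of the largest prediction for labels in $[0,1]$.*

#### 3.3.3 Signed graphs

HOHL matrices are positive semi-definite and annihilate constants [16]. Their restrictions to a label set, obtained by minimizing over the other vertices, are dense among matrices with these two properties.

**Proposition 3.4.** *Fix $q\ge2$ and powers as in P.1, with $p>1$. Let $A$ be a symmetric positive semi-definite matrix indexed by a finite set $S$, with $A\mathbf 1=0$. There is a sequence of hypergraphs containing $S$, and of coefficients $\lambda_k$, along which*
$$\min_{u|_S=y}\langle u,\mathcal Lu\rangle\longrightarrow\langle y,Ay\rangle\qquad\text{for every }y\in\mathbb R^S.$$

## 4 Proofs

We first show that the skeletons can be chosen freely.

**Lemma 4.1 (From graphs to hypergraphs).** *Let $G_1,\dots,G_q$ be unweighted graphs on a common set of $m\ge2$ vertices, with connected union. There is a connected hypergraph on $(q+1)m$ vertices whose minimizers, for copied labels, are copies of the minimizers for $\sum_k\lambda_k(q+1)^{p_k}L_{G_k}^{p_k}$. This holds for both learning problems.*

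*Proof.* Replace each vertex $x$ by a set $F_x$ of $q+1$ copies. For every edge $xx'$ of $G_k$, make each $(k+1)$-subset of $F_x\cup F_{x'}$ a hyperedge. The functions constant on every $F_x$ form an invariant subspace of $L^{(k)}$, on which it acts as $(q+1)L_{G_k}$. Copies of minimizers therefore satisfy the Euler–Lagrange equations. ∎

For the lower bounds in Theorems 3.1 and 3.2, it now suffices to construct graphs $G_k$ for arbitrary fixed positive coefficients.

### 4.1 Semi-supervised problem

A star illustrates the mechanism. Label its center $0$, and label two thirds of its $N$ leaves $1$. The energy of a star is
$$[u]_p^2=N(N+1)^{p-1}\big(u(\text{center})-\bar u(\text{leaves})\big)^2+\sum_{x\text{ leaf}}\big(u(x)-\bar u(\text{leaves})\big)^2, \tag{2}$$
since its nonzero eigenvalues are $N+1$ and $1$. For $p>1$, the first term dominates as $N\to\infty$, and the prediction on the remaining leaves tends to $-2$. The center acts as the fulcrum of a lever. We will connect about $\log n$ levers with summable losses, using only $O(n)$ vertices.

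**Lemma 4.2 (A chain of levers).** *Let $1<p\le2$, $K>0$, $Q\ge1$, and let $J\ge2$ be even. There is a connected unweighted graph $H$ with disjoint nonempty vertex sets $S_0,S_1,X$, and a function $\phi$ equal to $0,1,T$ on these sets, where $T\asymp2^J$. With constants depending only on $p$:*

*(a) for every function $v$ on $H$,*
$$|\bar v(X)|\lesssim T\Big(K^{-1/2}[v]_p+\max_{S_0\cup S_1}|v|\Big);$$

*(b) $[\phi]_p^2\lesssim Q^{1-p}K$;*

*(c) $|V(H)|\lesssim Q\big(K^{1/(p+1)}+(4^J/K)^{1/(2p-1)}\big)$;*

*(d) if $K\ge4^J$, then $\|\phi\|^2\lesssim Q\,2^J\sqrt K$.*

*Proof.* **Layered graphs.** Consider layers of sizes $s_1,s_2,\dots$, with all edges between consecutive layers and no others. Place consecutive layers on the real line at distance $1/(s_is_{i+1})$. Interpolate a layer-constant function $f$ linearly, and extend it constantly beyond the end layers. Then $Lf$ is layer-constant, and
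$$[f]_1^2=\int(f')^2,\qquad s_i(Lf)_i=-(\text{jump of }f'\text{ at layer }i). \tag{3}$$

**Construction.** For $0\le j\le J$, put
$$d_j=1+\min\{j,J-j\},\qquad \sigma_j=K4^{-j}d_j^4,\qquad h_j=\big\lceil\sigma_j^{1/(p+1)}\big\rceil,\qquad \ell_j=\big\lceil\sigma_j^{-1/(2p-1)}\big\rceil,$$
$$m_j=h_j\ell_j,\qquad R_j=\ell_j/h_j^2,\qquad M_j=\big\lceil Qd_j^{8/(p-1)}\big\rceil m_j.$$
Consecutive terms of each sequence are comparable. At least one of $h_j,\ell_j$ equals one, and
$$m_j^{1-p}R_j^{-p}=h_j^{p+1}\ell_j^{1-2p}\asymp\sigma_j. \tag{4}$$
We will use repeatedly that $\sum_jd_j^{-2}\le4$.

Take heavy layers $A_0,\dots,A_J$ of sizes $M_0,\dots,M_J$. Between $A_j$ and $A_{j+1}$, insert $3\ell_j+1$ layers of size $h_j$, and call the $(\ell_j+1)$-st of them $B_j$. The distances from $B_j$ to $A_j$ and $A_{j+1}$ are
$$a_j=R_j+\frac1{h_jM_j},\qquad b_j=2R_j+\frac1{h_jM_{j+1}}.$$
Both $a_j/R_j$ and $b_j/(2R_j)$ lie in $[1,1+Cd_j^{-8}]$. Consequently, the numbers defined by
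$$t_0=1,\qquad t_{j+1}=-\frac{b_j}{a_j}t_j$$
satisfy $|t_j|\asymp2^j$, and $t_J>0$.

Let $\phi$ equal $t_j$ on $A_j$ and be linear between consecutive heavy layers. It vanishes on every $B_j$. Set
$$S_1=A_0,\qquad S_0=\bigcup_{j<J}B_j,\qquad X=A_J,\qquad T=t_J.$$

**Proof of (a).** Let $\psi_j$ be the tent function with value one at $B_j$, supported between $A_j$ and $A_{j+1}$. It vanishes on all heavy layers, so $\|\psi_j\|^2\lesssim m_j$ and $[\psi_j]_1^2\lesssim1/R_j$. By (1) and (4),
$$b_j|\langle L\psi_j,v\rangle|\lesssim\big(m_j^{p-1}R_j^p\big)^{1/2}[v]_p\asymp\sigma_j^{-1/2}[v]_p.$$
By (3),
$$\langle L\psi_j,v\rangle=\Big(\frac1{a_j}+\frac1{b_j}\Big)\bar v(B_j)-\frac{\bar v(A_j)}{a_j}-\frac{\bar v(A_{j+1})}{b_j}.$$
Multiplying by $b_j/t_{j+1}$ gives
$$\left|\frac{\bar v(A_{j+1})}{t_{j+1}}-\frac{\bar v(A_j)}{t_j}\right|\lesssim d_j^{-2}K^{-1/2}[v]_p+2^{-j}|\bar v(B_j)|.$$
Summing over $j$ proves (a).

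**Proof of (b).** Write $\phi=\sum_jt_j\chi_j$, where $\chi_j$ is one on $A_j$, zero on the other heavy layers, and linear in between. The function $L\chi_j$ is supported on at most three heavy layers. Thus (3) gives
$$[\chi_j]_1^2\lesssim R_j^{-1},\qquad[\chi_j]_2^2\lesssim R_j^{-2}M_j^{-1}.$$
By (1) and (4), $[\chi_j]_p^2\lesssim R_j^{-p}M_j^{1-p}\lesssim\sigma_jQ^{1-p}d_j^{-8}$. Hence
$$[\phi]_p\le\sum_j|t_j|\,[\chi_j]_p\lesssim(Q^{1-p}K)^{1/2}\sum_jd_j^{-2}.$$

**Proof of (c) and (d).** The graph has at most $5\sum_jM_j$ vertices, and
$$M_j\lesssim Qd_j^C\Big((K4^{-j})^{1/(p+1)}+(4^j/K)^{1/(2p-1)}\Big).$$
Use $d_j\le1+j$ when summing the first term, and $d_j\le1+J-j$ when summing the second. This proves (c).

If $K\ge4^J$, then $\ell_j=1$ and $M_j\lesssim Qd_j^C(K4^{-j})^{1/2}$. Therefore
$$\|\phi\|^2\lesssim\sum_j4^jM_j\lesssim Q\sqrt K\sum_j(1+J-j)^C2^j\lesssim Q\,2^J\sqrt K.\qquad∎$$

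*Proof of Theorem 3.1.* **Upper bound.** Extending the labels by zero gives a competitor, so $\langle u,\mathcal Lu\rangle\le n^{p+1}\sum_k\lambda_k$. Apply Cauchy–Schwarz along a path in the union of the skeletons, followed by the eigenvalue bounds of Section 2.1:
$$|u(x)-u(x')|^2\le n\sum_k\langle u,L^{(k)}u\rangle\le\frac{n^{2p-1}}{\min_k\lambda_k}\langle u,\mathcal Lu\rangle\lesssim n^{3p}.$$
Taking $x'\in S$ gives the bound.

For the lower bound, we take $G_1,\dots,G_{q-1}$ without edges. The problem is then to minimize $[u]_p$ on $G_q$.

**Lower bound for $1<p\le2$.** Apply Lemma 4.2 with $K=N^{p+1}$ and an even $J$ such that $4^J\asymp N^{3p}$. The graph has $O(QN)$ vertices. Label $S_0$ by zero and $S_1$ by one, and let $u$ be the minimizer.

The difference $v=\phi-u$ vanishes on the labels, so $[\phi]_p^2=[u]_p^2+[v]_p^2$. Parts (a) and (b) give
$$|\bar v(X)|\le CQ^{(1-p)/2}T.$$
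Since $p>1$, we can fix $Q=Q(p)$ so that the right side is at most $T/2$. Then $\bar u(X)\ge T/2\gtrsim N^{3p/2}$. Choose $N$ to be a small constant times $n$.

**Lower bound for $p>2$.** Fix an integer $r\ge\max\{1,3p/2-3\}$. For a large integer $N$, put
$$\theta=N^{3-3p/2},\qquad d=\lceil N\theta^{1/r}\rceil.$$
Then $1\le d\le N$ and $(d/N)^r\asymp\theta$. Take sets $A_0,\dots,A_r,B,Z$ of size $N$ and a path $P=(x_1,\dots,x_N)$. Add:

- all edges from $Z$ to $B\cup A_0\cup\dots\cup A_r$;
- a $d$-regular bipartite graph between each $A_j$ and $A_{j+1}$;
- all edges from $x_1$ to $A_r$.

The space $\mathcal F$ of functions constant on each of $A_0,\dots,A_r,B,Z$ is invariant under $L$. Label $A_0$ by one and $B$ by zero. With $\nu=\mathbf 1_{A_0}-\mathbf 1_B$, the minimizer is
$$u=\frac{N\,L^{-p}\nu}{\langle\nu,L^{-p}\nu\rangle}+\text{constant}. \tag{5}$$
Indeed, this function lies in $\mathcal F$, its values on $A_0$ and $B$ differ by one, and $L^pu$ vanishes off the labels.

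Let $\psi\in\mathcal F$ be an eigenfunction with eigenvalue $0<\mu\le N/2$. Summing its equation over $P$ gives
$$N\big(\psi(x_1)-\psi(A_r)\big)=\mu\langle\mathbf 1_P,\psi\rangle.$$
Put $\eta_j=\psi(A_j)-\psi(B)$, and let $\Lambda$ be the Laplacian of the path on $\{0,\dots,r\}$. Subtracting the equation on $B$ from those on the $A_j$ gives
$$\big((N-\mu)I+d\Lambda\big)\eta=\frac\mu N\langle\mathbf 1_P,\psi\rangle\,\delta_r.$$
This tridiagonal matrix has eigenvalues in $[N/2,5N]$. The $(0,r)$ entry of its inverse is $d^r$ divided by its determinant, and is thus comparable to $\theta/N$. Let $f$ be $\mathbf 1_P$ minus its mean. Since $\langle\nu,\psi\rangle=N\eta_0$, we obtain
$$|\langle\nu,\psi\rangle|\asymp\frac{\theta\mu}N|\langle f,\psi\rangle|. \tag{6}$$

Expand in an eigenbasis of $\mathcal F$. Using (6), $\mu\gtrsim N^{-2}$ and $\|f\|^2\asymp\|\nu\|^2\asymp N$, we find
$$\langle\nu,L^{-p}\nu\rangle\lesssim\theta^2N^{-2}\langle f,L^{2-p}f\rangle+N^{1-p}\lesssim\theta^2N^{2p-5}+N^{1-p}\lesssim N^{1-p}.$$

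To bound the numerator of (5), let $g(x_j)=j-1$ and $g=0$ off $P$. Then
$$\langle f,L^{-1}f\rangle\ge\langle f,g\rangle^2/[g]_1^2\gtrsim N^3.$$
Jensen's inequality for the normalized spectral measure of $f$ gives $\langle f,L^{2-2p}f\rangle\gtrsim N^{4p-3}$. Eigenvalues above $N/2$ contribute at most $N$ to this quantity. Hence (6) implies
$$\|L^{-p}\nu\|^2\gtrsim\theta^2N^{-2}N^{4p-3}=N^{p+1}.$$
As $L^{-p}\nu$ is orthogonal to constants, (5) gives $\|u\|\gtrsim N^{3p/2+1/2}$. There are $(r+4)N$ vertices, so $\|u\|_\infty\gtrsim N^{3p/2}$. ∎

**Remark 4.3 (Few labels).** Let $1<p\le2$ and take $K=1/6$ in Lemma 4.2. Then every $h_j=1$, and $H$ is planar. The same proof gives a prediction of size at least $cn^{p-1/2}$ from only $O(\log n)$ labels. Every path from $X$ to a label one meets a label zero. Laplace learning therefore predicts exactly zero on $X$, while the higher-order prediction tends to $+\infty$.

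### 4.2 Fully supervised problem with several levels

*Proof of Theorem 3.2.* Only the lower bound remains. We use the first level to hold the fulcra in place, and the last level to amplify.

**Step 1: the amplifier.** Fix $\delta\in(0,1)$. We claim that, for all large integers $K$, there are $H,S_0,S_1,X,\phi,T$ as in Lemma 4.2, satisfying (a) with a constant depending only on $p$, such that
$$\|\phi\|^2+[\phi]_p^2\le\delta^2K,\qquad |V(H)|\le K,\qquad T\ge c_\delta\sqrt K. \tag{7}$$

For $p\le2$, take the largest even $J$ with $Q^44^J\le K$. Parts (b) and (d) bound the first expression in (7) by $C(Q^{-1}+Q^{1-p})K$. Choose $Q$ large in terms of $\delta$. The other two bounds follow from (c) and $T\asymp2^J$.

For $p>2$, put $T=\lfloor\delta\sqrt{K/3}\rfloor$. Let $H$ be a clique on $T$ vertices, with a pendant vertex $x$ attached at a vertex $a$. Take $X=\{x\}$ and $S_1=\{a\}$, and let $S_0$ be the rest of the clique. The corresponding function $\phi$ satisfies $L\phi=\phi-1$. Thus $\|\phi\|^2+[\phi]_p^2\le3T^2$, and (7) holds.

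Since $a$ is adjacent to every other vertex, $\delta_a$ minus its mean is an eigenvector with eigenvalue $T+1$. Therefore
$$\Big|Tv(a)-v(x)-\sum_{S_0}v\Big|=|Lv(a)|\le T^{1-p/2}[v]_p.$$
This proves (a), because $T^{-p/2}\le K^{-1/2}$ for large $K$.

**Step 2: the anchors.** For $i=0,1$, enlarge $S_i$ to a set $Z_i$ by adding $K$ new vertices. Let $G_1$ consist of the cliques on $Z_0$ and $Z_1$, and let $G_2,\dots,G_q$ have the edges of $H$. There are at most $3K$ vertices. Take $y=\mathbf 1_{Z_1}$, and extend $\phi$ by the value $i$ on $Z_i$.

The first-level energy of $\phi$ is zero. On $H$, we have $[\phi]_{p_k}^2\le\|\phi\|^2+[\phi]_p^2$. Thus $\mathcal R(\phi)\lesssim\delta^2K$, with a constant independent of $\delta$. If $u$ is the minimizer and $v=\phi-u$, then
$$\|v\|^2+\tau\langle v,\mathcal Lv\rangle=\mathcal R(\phi)-\mathcal R(u)\lesssim\delta^2K. \tag{8}$$
In particular, $[v]_p\lesssim\delta\sqrt K$ on $H$.

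The nonzero eigenvalues of $L_{G_1}$ are at least $K$, so (8) also bounds $\langle v,L_{G_1}v\rangle$. For $s\in Z_i$,
$$|v(s)|\le|\bar v(Z_i)|+|v(s)-\bar v(Z_i)|\le K^{-1/2}\big(\|v\|+\langle v,L_{G_1}v\rangle^{1/2}\big)\lesssim\delta.$$
Part (a) now gives $|\bar v(X)|\le C\delta T$. Fix $\delta\le1/(2C)$. Then $\bar u(X)\ge T/2\gtrsim\sqrt K$, and Lemma 4.1 proves the bound.

If $p_1=1$, we may add the edges of $H$ to $G_1$. This adds $O([\phi]_1^2)=O(\delta^2K)$ to $\mathcal R(\phi)$ and only increases $\langle v,L_{G_1}v\rangle$. The estimates still hold, and the skeletons are now nested. ∎

### 4.3 Fully supervised problem with one level

The growth in Theorem 3.3 comes from the poles of $1/(1+z^p)$. We therefore determine the worst resolvent norm along each ray. Put
$$\Gamma_n(\alpha)=\begin{cases}n^{(1-\sin\alpha)/2},&0<\alpha<\pi/2,\\ \sqrt{\log n},&\alpha=\pi/2.\end{cases}$$
Constants in the next two lemmas depend only on $\alpha$.

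**Lemma 4.4 (Endpoint resolvent bound).** *Every weighted graph with at most $n$ vertices satisfies $\|(L-e^{\pm\mathrm i\alpha})^{-1}\|_\infty\lesssim\Gamma_n(\alpha)$.*

*Proof.* By conjugation and symmetry, it suffices to bound $\|f\|_1$ for $f=(L-\zeta)^{-1}\delta_o$, where $\zeta=e^{\mathrm i\alpha}$ and $o$ is a vertex. The spectral theorem gives $\|f\|_\infty\le\|f\|\le\kappa:=1/\sin\alpha$.

For each edge $xx'$ with $f(x)\ne f(x')$, and $s\in[0,1]$, write
$$z=(1-s)f(x)+sf(x'),\qquad\rho=|z|,\qquad f(x')-f(x)=(a+\mathrm ib)\,z/\rho,$$
with $a,b$ real. On each edge, $\rho$ takes every value at most twice, so we may ignore any fixed value of $\rho$. Let $\int\cdot\,dm$ denote the sum over these edges of $w_{xx'}\int_0^1\cdot\,ds$.

For a real, Lipschitz, piecewise $C^1$ function $\omega$,
$$\frac d{ds}\big(z\,\omega(\rho)\big)=\big((\rho\omega)'a+\mathrm i\omega b\big)\frac z\rho.$$
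Multiply $(L-\zeta)f=\delta_o$ by $\bar f\omega(|f|)$ and sum by parts. Here the bar denotes conjugation. This gives
$$\int\big((\rho\omega)'a^2+\omega b^2+\mathrm i\rho\omega'ab\big)\,dm-\zeta\sum_x|f(x)|^2\omega(|f(x)|)=\overline{f(o)}\,\omega(|f(o)|). \tag{9}$$
First take $\omega(\rho)=\max\{\rho,t\}^{\beta-1}$, where $t>0$ and $0<\beta\le1$. The right side of (9) then has modulus at most $\kappa$.

**Case $\alpha<\pi/2$.** Choose $\beta=(1-\sin\alpha)/(1+\sin\alpha)$, so that $(1-\beta)\cos\alpha=2\sqrt\beta\sin\alpha$. Apply the functional $z\mapsto\sin\alpha\operatorname{Re}z-\cos\alpha\operatorname{Im}z$ to (9). It annihilates $\zeta$. The integrand becomes
$$\omega\sin\alpha\,(\sqrt\beta\,a+b)^2\quad\text{on }\{\rho>t\},\qquad t^{\beta-1}\sin\alpha\,(a^2+b^2)\quad\text{on }\{\rho<t\}.$$
Both expressions are nonnegative, so
$$\int_{\{\rho<t\}}(a^2+b^2)\,dm\le\kappa^2t^{1-\beta}. \tag{10}$$

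Now use (9) with $\omega(\rho)=(1-\rho/t)_+$. The integrand vanishes for $\rho>t$ and has modulus at most $2(a^2+b^2)$ otherwise. By (10), for $t\le2\kappa$,
$$\frac{t^2}{32}\,\#\{x:t/4<|f(x)|\le t/2\}\le2\kappa^2t^{1-\beta}+t\lesssim t^{1-\beta}.$$
Summing over $t=2\kappa\,2^{-j}$, $j\ge0$, yields
$$\|f\|_1\lesssim\sum_t\min\{nt,t^{-\beta}\}\lesssim n^{\beta/(1+\beta)}=n^{(1-\sin\alpha)/2}.$$

**Case $\alpha=\pi/2$.** Here $\kappa=1$. With the first choice of $\omega$, the real part of the integral in (9) is at most one. Since $|ab|\le(\beta a^2+b^2)/(2\sqrt\beta)$, its imaginary part has modulus at most $1/(2\sqrt\beta)$. Taking imaginary parts in (9) and letting $t\downarrow0$ gives
$$\sum_x|f(x)|^{1+\beta}\le2/\sqrt\beta.$$
With $\beta=1/\log n$, Hölder's inequality gives $\|f\|_1\le2e\sqrt{\log n}$. ∎

**Lemma 4.5 (An extremal path).** *There is a weighted path on $n$ vertices with $\|(L-e^{\mathrm i\alpha})^{-1}\|_\infty\gtrsim\Gamma_n(\alpha)$.*

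*Proof.* Let $L_0$ be the Laplacian of the path with weights $w_{j,j+1}=j^2$. For $|\xi|\le1$ with $\operatorname{Re}\xi<1/2$, put
$$\mu=\xi(1-\xi),\qquad F(x)=x^\xi-n^{2\xi-1}x^{1-\xi}.$$
Then $x^2F''=-\mu F$ and $F(n)=0$. Define $f_1=0$ and $f_j=F(j)-F(j-1)$ for $2\le j\le n$. Also put
$$\varrho_j=j^2(f_j-f_{j+1})-\mu F(j)\quad(1\le j<n),\qquad\varrho_n=0.$$
The first coordinate of $(L_0-\mu)f$ is $-f_2$. Its $j$-th coordinate is $\varrho_j-\varrho_{j-1}$ for $j\ge2$.

On $[1,n]$, we have $|F^{(4)}(x)|\lesssim|\xi|x^{\operatorname{Re}\xi-4}$. For $2\le j<n$, Taylor's formula therefore gives
$$|\varrho_j|=j^2\big|F''(j)-F(j+1)+2F(j)-F(j-1)\big|\lesssim|\xi|j^{-3/2}.$$
The terms $f_2$ and $\varrho_1$ are $O(|\xi|+n^{2\operatorname{Re}\xi-1})$. Hence
$$\|(L_0-\mu)f\|_1\lesssim|\xi|+n^{2\operatorname{Re}\xi-1}. \tag{11}$$

If $\alpha<\pi/2$, let $\gamma=(1-\sin\alpha)/2$ and $\xi=\gamma+\frac{\mathrm i}2\cos\alpha$. Then $\mu=\frac12e^{\mathrm i\alpha}\cos\alpha$, and
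$$\|f\|_1\ge|F(n)-F(\lfloor n/2\rfloor)|\gtrsim n^\gamma.$$

If $\alpha=\pi/2$, let $\eta=1/\log n$ and $\xi=-\eta+\mathrm i\sqrt{\eta(1+\eta)}$. Then $\mu=\mathrm i|\mu|$ and $|\mu|\asymp|\xi|\asymp\sqrt\eta$. For $2\le j\le\sqrt n$, the increment of $x^\xi$ has modulus at least $c|\xi|/j$. The increment of the other term of $F$ is $O(1/n)$. Thus $\|f\|_1\gtrsim|\xi|\log n$.

In both cases, (11) gives $|\mu|\,\|(L_0-\mu)^{-1}\|_\infty\gtrsim\Gamma_n(\alpha)$. Take $L=L_0/|\mu|$. ∎

*Proof of Theorem 3.3.* We can absorb $\tau$ into the weights. For a real matrix $A$, the supremum of $\|Ay\|_\infty$ over $y\in[0,1]^V$ lies between $\frac12\|A\|_\infty$ and $\|A\|_\infty$. It therefore suffices to study $\|(I+L^p)^{-1}\|_\infty$.

The poles of $1/(1+z^p)$ in the slit plane are simple. They lie on the unit circle, with arguments that are odd multiples of $\pi/p$. Choose $\vartheta>\pi/2$ so close to $\pi/2$ that every pole in $\Sigma$ has argument in $[-\pi/2,\pi/2]$. Subtracting principal parts gives
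$$\frac1{1+z^p}=g(z)+\sum_\zeta\frac{c_\zeta}{z-\zeta},$$
where $g$ satisfies Lemma 2.1. If $p<2$, the sum is empty and the norm is bounded. Constant labels give the matching lower bound. If $p\ge2$, Lemma 4.4 bounds the norm by $C\,\Gamma_n(\pi/p)$.

Conversely, let $p\ge2$, $\zeta=e^{\mathrm i\pi/p}$ and $h(z)=\big((1+\zeta)/(1+z)\big)^{\lceil p\rceil}$. Then
$$\frac1{z-\zeta}=\frac{g_1(z)}{1+z^p}+g_2(z),\qquad g_1(z)=\frac{(1+z^p)h(z)}{z-\zeta},\qquad g_2(z)=\frac{1-h(z)}{z-\zeta}.$$
The singularities of $g_1$ and $g_2$ at $\zeta$ are removable, and both functions satisfy Lemma 2.1. Hence
$$\|(L-\zeta)^{-1}\|_\infty\lesssim1+\|(I+L^p)^{-1}\|_\infty.$$
Lemma 4.5 completes the proof. ∎

### 4.4 Signed graphs

*Proof of Proposition 3.4.* An eigenvector of $A$ with nonzero eigenvalue has coordinate sum zero. Splitting these eigenvectors into positive and negative parts gives
$$\langle y,Ay\rangle=\sum_ic_i\big(\langle\pi_i^+,y\rangle-\langle\pi_i^-,y\rangle\big)^2,$$
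where $c_i>0$ and the $\pi_i^\pm$ are probability vectors.

For each $i$, take two stars on new vertices, each with $N_i=\lceil(2c_i)^{1/p}N\rceil$ leaves. Let $G_q$ be the union of these stars. In $G_1$, join the two centers of each pair. Also join each leaf to one vertex of $S$, in proportions tending to $\pi_i^+$ and $\pi_i^-$ respectively as $N\to\infty$. Leave the other levels empty.

Apply the construction of Lemma 4.1, and identify each $s\in S$ with one of its copies. Set $\lambda_q=(q+1)^{-p-1}N^{-p}$.

Fix $N$ and let $\lambda_1\to\infty$. The minimum energy converges to the minimum over functions constant on the components of the first skeleton. For these functions, the leaves carry the labels to which they are attached, and paired centers share a value. Let $\bar y_i^\pm$ be the two leaf means. By (2), minimizing over the shared center values gives
$$\sum_i\frac{N_i(N_i+1)^{p-1}}{2N^p}(\bar y_i^+-\bar y_i^-)^2+O\big(N^{1-p}\|y\|_\infty^2\big).$$
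Since $p>1$, this tends to $\langle y,Ay\rangle$. Both limits are limits of quadratic forms on a finite-dimensional space, so a diagonal sequence works for all $y$. ∎

## 5 An explicit example

The effect in Theorem 3.2 can be computed by hand for two neighborhood graphs in the plane. Take five clusters of points, each of negligible diameter.

| Cluster | $x$ | $a$ | $B$ | $Z_0$ | $Z_1$ |
|---|---|---|---|---|---|
| Position | $(1,0)$ | $(0,0)$ | $(-1,0)$ | $(-2.2,0)$ | $(0,1.2)$ |
| Size | $1$ | $1$ | $N$ | $N^2$ | $N^2$ |
| Label | $0$ | $0$ | $0$ | $0$ | $1$ |

Let $L_1$ and $L_2$ be the Laplacians of the unweighted neighborhood graphs of radii $1.3$ and $1.1$. Take $\mathcal L=L_1+L_2^2$ and $\tau=1$. By symmetry, the minimizer is constant on clusters. Write its five values as
$$N\xi,\qquad\alpha,\qquad z_0+N^{-1/2}\omega,\qquad z_0,\qquad z_1.$$
The coefficients of $\mathcal R/N^2$ converge to those of the strictly convex quadratic
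$$3\xi^2+(1-z_1)^2+(z_1-\alpha)^2+(\alpha-z_0-\xi)^2+z_0^2+\omega^2.$$
The quantities in the four middle squares sum to $1-\xi$. Minimizing over all variables except $\xi$ therefore leaves $3\xi^2+(1-\xi)^2/4$, which is smallest at $\xi=1/13$. Thus
$$u(x)\sim\frac N{13}\sim\frac{\sqrt n}{13\sqrt2}.$$
With $L_1$ alone, the prediction lies in $[0,1]$. With $L_2^2$ alone, it is exactly zero.

## 6 Conclusion

HOHL shares the quadratic structure of Laplace learning, but its worst-case uniform stability is only what energy estimates provide. For every highest power above one, both the semi-supervised bound $n^{3p/2}$ and, with at least two levels, the supervised bound $\sqrt n$ are attained. In supervised learning, a single Laplacian power is much more stable, and adding a first-order term from a different graph can destroy that stability.

These are worst-case results for unnormalized Laplacians, and the lower bounds of Theorem 3.3 use weighted graphs. We make no claim about typical samples. It remains to decide whether the multiscale smoother is uniformly bounded on the random geometric graphs of [16], and which conditions on the skeletons restore such a bound in general.
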